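# Tight Bounds for Containment of Nested Regular Expressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment of nested regular expressions (NREs) is PSPACE-complete, as it is for ordinary regular expressions. We determine what nesting adds at a finer scale. Under reductions of linear output length, non-containment of regular expressions is complete for nondeterministic linear space. We show that non-containment of NREs is complete for nondeterministic linear space *together with a pushdown of quadratic height*.

We also construct pairs of NREs of size $O(k)$ for which containment fails, every counterexample has pathwidth at least $k$, and every counterexample of treewidth at most $2^{k-1}$ has at least $2^{k^2}$ nodes. The pathwidth and the exponent are optimal up to constant factors. When the graphs are restricted to semipaths, shortest counterexamples for expressions of size $n$ have worst-case length $2^{\Theta(n)}$, and containment is decidable in time $2^{O(n)}$.

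## 1 Introduction

Queries over graph databases are largely about paths. Regular path queries (RPQs) select the pairs of nodes joined by a path whose label matches a regular expression [4]. Two-way RPQs may also follow edges backwards [1]. Nested regular expressions add a test $[R]$, which requires that a match of $R$ start at the current node. They were introduced for RDF data, and can be evaluated in time linear in each of the graph and the query [13].

The basic static analysis problem for these queries is the following.

> **Problem:** NREContainment
> **Input:** NREs $Q_1$ and $Q_2$.
> **Question:** On every graph, is every answer to $Q_1$ an answer to $Q_2$?

Reutter [14] gave a PSPACE algorithm, first for semipaths and then for all graphs. If $Q_1$ has nesting depth $k$, it searches for a counterexample among trees with $k$ levels of branching. These trees are encoded as strings and read by an alternating two-way finite automaton (A2FA). Nakamura [12] recently proved a PSPACE bound for a richer language, using A2FAs that read counterexamples of linear pathwidth.

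The only lower bound we know of is inherited from regular expressions [11], and makes no use of nesting. This leaves open whether nesting has any cost, and whether these encodings could be made much smaller. We prove three results, in which $n$ is the size of the input.

1. **Exact complexity (Theorem 4.3).** Under reductions of linear output length, non-containment is complete for nondeterministic machines with work space $O(n)$ and a pushdown of height $O(n^2)$. Hardness holds without inverses and with two edge labels. For RPQs the corresponding class is $\mathrm{NSPACE}(n)$ [11].

2. **Size and width of counterexamples (Theorem 4.6).** Nesting depth $k$ can force pathwidth $k$. Smallest tree-shaped counterexamples have $2^{\Theta(n^2)}$ nodes in the worst case, although $2^{O(n)}$ nodes always suffice in an unrestricted graph. The lower bound persists for treewidth up to $2^{\epsilon n}$, for some $\epsilon>0$. Consequently, A2FAs that read counterexamples in the encodings of [12, 14] need $\Omega(n^2/\log n)$ states.

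3. **Semipaths (Theorem 3.1).** Here shortest counterexamples have worst-case length $2^{\Theta(n)}$, and the problem is decidable in time $2^{O(n)}$. No general bound on A2FAs gives this length, since their shortest accepted words can have length $2^{\Omega(n\log n)}$.

The bounds in (2) and (3) are unconditional. We do not prove that the two classes in (1) differ, which would separate NL from P.

## 2 Preliminaries

### 2.1 Graph databases and queries

**Graph databases.** A graph over a finite alphabet $\Sigma$ is a pair $G=(V,E)$, with $V$ finite and $E\subseteq V\times\Sigma\times V$.

Minors, treewidth and pathwidth refer to the underlying simple undirected graph. We call $G$ *$d$-sparse* if each of its minors with $N$ nodes has at most $dN$ edges. Graphs of treewidth at most $d$ are $d$-sparse, and planar graphs are $3$-sparse.

**Nested regular expressions.** NREs are given by
$$R ::= \varepsilon \mid a \mid a^- \mid R\cdot R \mid R+R \mid R^* \mid [R] \qquad (a\in\Sigma).$$
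Each defines a binary relation $\llbracket R\rrbracket_G$ on $V$. The expressions $\varepsilon$, $a$ and $a^-$ denote the identity, the set of $a$-edges and its converse. The operators $\cdot$, $+$ and $^*$ denote composition, union and reflexive transitive closure. Finally,
$$\llbracket\, [R]\,\rrbracket_G=\{(u,u)\mid (u,v)\in\llbracket R\rrbracket_G\text{ for some }v\}.$$

The size $|R|$ is the number of nodes in the syntax tree. Following [14], an expression without tests has *nesting depth* 1, and each level of brackets adds one. Inside an expression, a set of letters stands for the sum of its elements.

A *counterexample* for $Q_1,Q_2$ is a triple $(G,s,t)$ with $(s,t)\in\llbracket Q_1\rrbracket_G\setminus\llbracket Q_2\rrbracket_G$. We write $Q_1\subseteq Q_2$ if there is none. We put $n=|Q_1|+|Q_2|$, except in complexity classes, where $n$ is the length of the input.

A homomorphism from $G$ to $G'$ maps $\llbracket R\rrbracket_G$ into $\llbracket R\rrbracket_{G'}$, by induction on $R$. For upper bounds we may assume that every label occurs in $Q_1$ or $Q_2$: delete all other edges and keep the connected component of $s$.

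**Automata for NREs.** Apply Thompson's construction separately to $R$ and to the body of each occurrence of a test, treating the outermost tests in each as letters. This gives one *main component* and one component per test. There are $O(|R|)$ states in all, each with at most two outgoing transitions.

Let $q_0$ and $f$ be the initial and final states of the main component. A test transition is written $(p,[r],q)$, where $r$ is the initial state of the component of the test.

Fix a graph $G$ and a target node $t$, and consider pairs consisting of a state and a node. The *goals* are $(f,t)$ and all pairs whose state is final in another component. There are two kinds of *moves*.

- A transition $(p,\alpha,q)$ with $\alpha$ of the form $\varepsilon$, $a$ or $a^-$ gives a move from $(p,u)$ to $(q,v)$ whenever $(u,v)\in\llbracket\alpha\rrbracket_G$.
- A transition $(p,[r],q)$ gives a move from $(p,u)$ to $(q,u)$ with *premise* $(r,u)$.

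A set of pairs is *closed* if it contains the goals, and contains the source of every move whose target and premise (if any) it contains. Let $W$ be the least closed set. The next lemma is standard. The use of closed sets to certify rejection goes back to Vardi [16].

**Lemma 2.1.** *The following are equivalent.*

1. *$(s,t)\in\llbracket R\rrbracket_G$.*
2. *$(q_0,s)\in W$.*
3. *There are a set $Y\ni(q_0,s)$ and, for each non-goal $y\in Y$, a chosen move from $y$ with target and premise in $Y$, such that the source-to-target edges of the chosen moves form no directed cycle.*

*Proof.* A pair is in $W$ exactly when some sequence of moves with premises in $W$ leads from it to a goal. Induction from the innermost components shows that a premise $(r,u)$ is in $W$ exactly when its test holds at $u$. Applied to the main component, the same argument gives (1) ⇔ (2).

For (2) ⇒ (3), take $Y=W$. Generate it one pair at a time, and choose the move by which each pair was added.

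For (3) ⇒ (2), the chosen moves lead from each pair of $Y$ to a goal, and their premises belong to deeper components. Induction from the innermost components gives $Y\subseteq W$. □

**Complexity classes.** An auxiliary pushdown automaton is a nondeterministic Turing machine with an additional pushdown [3]. Let $\mathrm{AuxPDA}(n,n^2)$ be the class of languages accepted by such machines with work space $O(n)$ and pushdown height $O(n^2)$. By direct simulation and by Cook's theorem [3],
$$\mathrm{NSPACE}(n)\subseteq \mathrm{AuxPDA}(n,n^2)\subseteq \mathrm{NSPACE}(n^2)\cap\mathrm{DTIME}(2^{O(n)}).$$
A *linear reduction* is a logspace many-one reduction with output length $O(n)$.

## 3 Containment of NREs over paths

**Problem definition.** A *semipath* has nodes $0,\dots,L$ and exactly $L$ edges, the $i$-th of which joins $i-1$ and $i$. We describe that edge by $a_i=a$ if it is $(i-1,a,i)$, and by $a_i=a^-$ if it is $(i,a,i-1)$. The problem SP-NREContainment asks whether no counterexample is a semipath.

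**Theorem 3.1.** *If $Q_1,Q_2$ have a semipath counterexample, they have one of length $2^{O(n)}$. Length $2^{\Omega(n)}$ is necessary in the worst case. SP-NREContainment is decidable in deterministic time $2^{O(n)}$.*

The lower bound is classical for regular expressions, and also follows from the case $k=1$ of Theorem 4.6. Our contribution in this section is the upper bound.

### 3.1 The limit of alternating two-way automata

An A2FA has existential and universal states and reads its input between endmarkers. It accepts if it has a finite computation tree whose leaves are all accepting. Reutter translates an NRE over semipaths into an A2FA with linearly many states. The general bound for such automata is the following.

**Proposition 3.2** (Geffert and Okhotin [8]). *An $N$-state A2FA has an equivalent NFA with $2^{O(N\log N)}$ states. In particular, if it accepts any word, it accepts one of length $2^{O(N\log N)}$.*

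We first show that this length cannot be improved. Enforcing an order through acyclicity is an idea used in [8, 10].

**Proposition 3.3.** *For every $m\ge2$, some A2FA with $O(m)$ states and $\binom m2$ input letters accepts exactly one word, and that word has length $m!-1$.*

*Proof.* Picture $m$ wires that run along the word and carry distinct values. Let $x_p$ be the value in position $p$ just before the current letter. For $1\le i<j\le m$, the letter $(i,j)$ asserts
$$x_{i+1}>\dots>x_m,\qquad x_j>x_i,\qquad x_i>x_{j+1}\ \text{ if }j<m.$$
It then exchanges the wires in positions $i$ and $j$, and reverses positions $i+1,\dots,m$. The left endmarker asserts that the values increase, and the right endmarker asserts that they decrease.

The decreasing arrangement satisfies the assertions of no letter. Every other arrangement satisfies those of exactly one letter, which turns it into its lexicographic successor.

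Form a directed graph on the wires, with an edge for each asserted inequality. The left endmarker fixes a total order, so this graph is acyclic exactly when all assertions agree with that order. This happens for exactly one word, of length $m!-1$.

The automaton starts universally on all wires. It follows a wire in one direction, storing its position and that direction, and the branch accepts when the wire ends. In each cell it also branches universally to every wire asserted there to be greater. It follows each such wire in both directions, starting with the same cell.

This takes $O(m)$ states. An infinite branch must change wires infinitely often, so one exists exactly when the graph has a cycle. □

### 3.2 Proof of Theorem 3.1

In Proposition 3.3, many universal successors can lie on cycles. In Lemma 2.1(3), each pair has at most one outgoing edge, so acyclicity can be detected by a parity count. We combine the Cut&Count idea of Cygan et al. [5] with Schützenberger's dimension argument for weighted automata [15].

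**Certificates.** We describe a semipath by a word with one *column* for each node $i$. The column contains:

- the letter $a_i$, or a blank if $i=0$, and two flags telling whether $i=s$ and whether $i=t$;
- a set $X_i$ of states of $Q_2$ and a set $Y_i$ of states of $Q_1$;
- for each $p\in Y_i$ such that $(p,i)$ is not a goal, a transition leaving $p$ and an offset in $\{-1,0,1\}$.

Each state has at most two outgoing transitions, so the alphabet $\Delta$ of columns has size $2^{O(n)}$. Put $X=\{(p,i)\mid p\in X_i\}$, and define $Y$ likewise. A word over $\Delta$ is *locally correct* if:

- precisely its first column has a blank, and each flag is set exactly once;
- $X$ is closed for $Q_2$ and omits the initial pair of $Q_2$ at $s$;
- $Y$ contains the initial pair of $Q_1$ at $s$;
- each chosen transition and offset describe a move with target and premise in $Y$.

A DFA with $2^{O(n)}$ states checks this, by remembering the previous column and the flags it has seen.

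A *certificate* is a locally correct word whose chosen moves form no cycle. By Lemma 2.1, a semipath with nodes $s,t$ is a counterexample exactly when some certificate describes it.

**Lemma 3.4.** *In time $2^{O(n)}$ one can construct an NFA over $\Delta$ that has an odd number of accepting runs on $w$ if and only if $w$ is a certificate.*

*Proof.* Let $w$ be locally correct. A *colouring* is a map $Y\to\{0,1\}$ that is $0$ on goals and agrees on the source and target of each chosen move.

In the graph of chosen moves, goals have outdegree zero and all other pairs have outdegree one. Each weakly connected component therefore contains either one goal and no cycle, or one cycle and no goal. If there are $c$ cycles, there are exactly $2^c$ colourings. This number is odd exactly when $c=0$.

The NFA simulates the DFA and guesses the colours in each column as it reads it. It stores the colours of the latest column, which suffices to check all colouring constraints. On a locally correct word, its accepting runs correspond bijectively to the colourings. On other words it has none. □

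**The algorithm.** Let this NFA have $D=2^{O(n)}$ states. Over $\mathbb F_2$, let $\alpha$ be its initial row vector, $\beta$ its final column vector, and $M_w$ the product of its transition matrices along $w$. Then $w$ is a certificate exactly when $\alpha M_w\beta=1$. Put
$$F_j=\operatorname{span}\{\alpha M_w : |w|\le j\}\subseteq\mathbb F_2^D .$$

These spaces increase, and $F_{j+1}=F_0+\sum_{c\in\Delta}F_jM_c$. Once two consecutive spaces are equal, all later ones are equal too. Hence $F_D$ contains every vector $\alpha M_w$.

If a certificate exists, then $\beta$ does not annihilate $F_D$. So $\alpha M_w\beta=1$ for some $w$ of length at most $D$, which proves the length bound.

To decide containment, compute bases of $F_0,\dots,F_D$ by Gaussian elimination and test whether $\beta$ annihilates $F_D$. The time is polynomial in $D$ and $|\Delta|$. □

## 4 Containment of NREs over arbitrary graphs

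We begin with the upper bounds that our constructions will match.

**A canonical graph.** The following is a filtration of a familiar kind; compare the power set structures of [7] and the constraint templates of [2]. All states and transitions in the definition belong to $Q_2$.

The nodes of the graph $U$ are the sets $\tau$ of states such that:

- $\tau$ contains the final state of every component other than the main one;
- for each transition $(p,\varepsilon,q)$, if $q\in\tau$ then $p\in\tau$;
- for each transition $(p,[r],q)$, if $q,r\in\tau$ then $p\in\tau$.

There is an edge $(\tau,a,\tau')$ when both of the following hold:

- for each transition $(p,a,q)$, if $q\in\tau'$ then $p\in\tau$;
- for each transition $(p,a^-,q)$, if $q\in\tau$ then $p\in\tau'$.

Thus $U$ has $2^{O(|Q_2|)}$ nodes.

**Proposition 4.1.** *$Q_1\not\subseteq Q_2$ if and only if some $(\tau,\tau')\in\llbracket Q_1\rrbracket_U$ has $q_0\notin\tau$ and $f\in\tau'$. For every such pair, $(U,\tau,\tau')$ is a counterexample.*

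*Proof.* Given such a pair, the set $\{(p,\rho)\mid \rho\text{ is a node of }U,\ p\in\rho\}$ is closed for the target $\tau'$ and omits $(q_0,\tau)$. By Lemma 2.1, $(\tau,\tau')\notin\llbracket Q_2\rrbracket_U$.

Conversely, let $(G,s,t)$ be a counterexample, and let $W$ be the least closed set for $Q_2$ and $t$. Since $W$ is closed, $h(v)=\{p\mid(p,v)\in W\}$ defines a homomorphism from $G$ to $U$. The pair $(h(s),h(t))$ is as required. □

**$k$-branch semipaths.** A $1$-branch semipath is a semipath, and is its own *spine*. A $(k+1)$-branch semipath consists of a semipath, its spine, with any number of $k$-branch semipaths attached to its nodes by the first nodes of their spines. This adapts the notion of [14] by allowing any number of side branches at a node.

These trees have pathwidth at most $k$. To see this, go along the spine. At each node $v$, list decompositions of the attached trees with $v$ added to every bag, followed by a bag for the next edge of the spine.

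**Proposition 4.2.** *If $Q_1$ has nesting depth $k$ and $Q_1\not\subseteq Q_2$, then some $k$-branch semipath with $2^{O(kn)}$ nodes is a counterexample.*

*Proof.* Take $(\tau,\tau')$ from Proposition 4.1, and consider the automaton of $Q_1$ on $U$ with target $\tau'$. Choose a shortest sequence of moves, with premises in its least closed set, from its initial pair at $\tau$ to a goal. No pair repeats, so there are $2^{O(n)}$ moves.

Lay out the edges traversed along a fresh semipath from $s$ to $t$. For each premise, attach at the corresponding node the tree obtained recursively from that premise. The recursion has at most $k$ levels, so the resulting tree $T$ has $2^{O(kn)}$ nodes.

By construction, $(s,t)\in\llbracket Q_1\rrbracket_T$. There is a homomorphism from $T$ to $U$ that sends $(s,t)$ to $(\tau,\tau')$, so $(s,t)\notin\llbracket Q_2\rrbracket_T$. □

### 4.1 Main proof

**Theorem 4.3.** *The complement of NREContainment is complete for $\mathrm{AuxPDA}(n,n^2)$ under linear reductions. Hardness holds for inverse-free NREs over two labels, with $Q_2$ of nesting depth 2. If $Q_1$ has nesting depth $k$, work space $O(n)$ and pushdown height $O(kn)$ suffice.*

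The lower bound has three steps.

1. We define Turing machines that make recursive calls.
2. We simulate recursion depth $k$ and tape length $\ell$ by NREs of total size $O(k+\ell)$. The cost is additive because a single error expression serves all levels of the recursion.
3. We simulate a pushdown of quadratic height by recursion of linear depth.

**Recursive machines.** A *recursive machine* is a one-tape nondeterministic Turing machine with state set $Z$ and tape alphabet $\Gamma$. Each state has one of four types: *entry*, *ordinary*, *call* or *accepting*. We assume that every type occurs.

For each state and scanned symbol there is one instruction $(b,e,Z')$. It says to write $b$, move by $e\in\{-1,0,1\}$, and enter any state of $Z'\subseteq Z$. Accepting states have $e=0$ and $Z'=\emptyset$. Any nondeterministic machine can be given instructions of this form by making each choice one step before acting on it.

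A configuration is a word of length $\ell$ in $\Gamma^*(Z\times\Gamma)\Gamma^*$, and has the type of its state. A *computation* is any sequence of successive configurations. We fix an entry configuration $c_{\rm in}$, and require that no computation from it leave the $\ell$ cells.

A *run* is a computation that starts in an entry configuration, ends in an accepting one, and has only ordinary and call configurations in between. No configuration is $0$-accepting. A configuration is *$k$-accepting* if it starts a run in which every call configuration has a $(k-1)$-accepting successor. Thus $k$-acceptance is witnessed by a tree of runs with at most $k$ levels.

**Coding runs as graphs.** Let $\Lambda=\Gamma\cup(Z\times\Gamma)\cup\{\#\}$. Write each run $c_0,\dots,c_r$ of such a witness as a directed path labelled $c_0\#\cdots c_r\#$. If $c_i$ is a call configuration, attach the path of the called run at the node after $c_i\#$. Put one more $\#$-edge in front of the top run.

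We call the result a *call tree*. Its root is $s$, and $t$ is the end of the top run.

**Construction of $Q_1$.** For each type $\theta$, let $Z_\theta$ be the set of states of that type, and put $B_\theta=\Gamma^*(Z_\theta\times\Gamma)\Gamma^*\#$. Define
$$
\begin{aligned}
P_1&=B_{\rm ent}\,B_{\rm ord}^*\,B_{\rm acc},\\
P_{j+1}&=B_{\rm ent}\,\bigl(B_{\rm ord}+B_{\rm call}\,[P_j]\bigr)^*\,B_{\rm acc},\\
Q_1&=\#\,P_k .
\end{aligned}
$$
For a fixed machine, $Q_1$ has size $O(k)$ and nesting depth $k$.

**Construction of $Q_2$.** We use the local error check of Meyer and Stockmeyer [11]. Let $\delta(x,y,z)$ be the set of possible next contents of a cell that holds $y$ and has neighbours $x$ and $z$:

- If $y=\#$, it is $\{\#\}$.
- If $y$ carries the head and its instruction is $(b,e,Z')$, it is $Z'\times\{b\}$ when $e=0$, and $\{b\}$ otherwise.
- If $y\in\Gamma$, it is $Z'\times\{y\}$ when exactly one neighbour carries a head that moves onto $y$, with next states $Z'$. Otherwise it is $\{y\}$.

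Write $\#c_{\rm in}\#=b_1\cdots b_{\ell+2}$, and let $\bar b$ stand for $\Lambda\setminus\{b\}$. Omitting summands whose last factor is empty, define
$$
\begin{aligned}
\mathit{Init}&=\bar b_1+b_1\bigl(\bar b_2+b_2(\cdots(\bar b_{\ell+1}+b_{\ell+1}\bar b_{\ell+2})\cdots)\bigr),\\
\mathit{Err}&=\mathit{Init}+\Lambda^*\sum_{x,y,z\in\Lambda}x\,y\,z\,\Lambda^{\ell-1}\bigl(\Lambda\setminus\delta(x,y,z)\bigr),\\
Q_2&=[\mathit{Err}]\,\Lambda^* .
\end{aligned}
$$
For a fixed machine, $Q_2$ has size $O(\ell)$.

Call a word *error-free* if none of its prefixes matches $\mathit{Err}$. This means that it agrees with $\#c_{\rm in}\#$ on its first $\ell+2$ positions, and that each later letter is permitted by the window centred $\ell+1$ positions earlier. In such a word, $\#$ occurs exactly at the positions congruent to $1$ modulo $\ell+1$. Induction on the number of blocks gives:

> (∗) A word of length greater than 1 that ends in $\#$ is error-free if and only if it is $\#c_0\#\cdots\#c_r\#$ for a computation $c_0,\dots,c_r$ with $c_0=c_{\rm in}$.

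**Lemma 4.4.** *Every call tree witnessing that $c_{\rm in}$ is $k$-accepting is a counterexample for $Q_1,Q_2$. Conversely, if $(G,s,t)$ is a counterexample, then all directed paths from $s$ have error-free labels, and some such call tree has a homomorphism to $G$ that sends its root to $s$.*

*Proof.* If $(s,t)$ satisfies $Q_1$, then it satisfies $\Lambda^*$. It therefore fails $Q_2$ exactly when all directed paths from $s$ have error-free labels.

A call tree satisfies $Q_1$ by construction. Each of its paths from the root to a leaf spells a computation from $c_{\rm in}$, because a called run begins with a successor of the call configuration. By (∗), the tree is a counterexample.

Conversely, unfold a match of $Q_1$ in a counterexample into a tree $T$, using fresh nodes for the main path and for each test. As $Q_1$ has no inverses, all edges of $T$ point away from the root. The tree maps homomorphically to $G$, so its paths from the root have error-free labels.

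By (∗), each factor matched by $B_\theta$ is a configuration of type $\theta$ followed by $\#$. Moreover, the configurations along each path form a computation from $c_{\rm in}$. The definition of $P_k$ now says that $T$ is a call tree with at most $k$ levels. □

*Proof of Theorem 4.3.*

**Upper bound.** A node of $U$ takes $O(n)$ bits, and the nodes and edges of $U$ can be recognised in space $O(n)$. Guess $\tau$ and $\tau'$ with $q_0\notin\tau$ and $f\in\tau'$, as in Proposition 4.1. Then guess moves of $Q_1$ on $U$ with target $\tau'$, starting from its initial pair at $\tau$.

At a move with a premise, push the target of the move and continue from the premise. At a goal, pop a pair and resume from it, or accept if the pushdown is empty. The pushdown holds at most $k-1$ pairs of $O(n)$ bits each, and $k\le n$.

**Lower bound.** Let $M$ have work space $O(n)$ and pushdown height at most $Cn^2$, for an integer $C$ and all $n\ge1$. We may assume that its pushdown has a permanent bottom marker. We may also assume that, before accepting, $M$ pops everything else, erases its work tape, resets its heads and enters a unique state.

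Keep the top of the pushdown in a buffer of capacity $2n$. When the buffer fills, push its lower $n$ symbols as one *block*. When it empties, pop a block into it. There are never more than $Cn$ blocks, and there are none at the start or at acceptance.

A *surface* consists of the input, state, head positions, work tape and buffer, and has length $O(n)$. Each step changes the surface and is either internal, a block push or a block pop. The procedure $\mathrm{Path}(\alpha,\beta)$, on surfaces $\alpha$ and $\beta$, repeatedly chooses one of three actions.

1. Accept, provided that $\alpha=\beta$.
2. Replace $\alpha$ by its successor under some internal step.
3. Guess a block $\gamma$ and surfaces $\alpha',\beta',\alpha''$. Check that $\alpha$ can push $\gamma$ and become $\alpha'$, and that $\beta'$ can pop $\gamma$ and become $\alpha''$. Call $\mathrm{Path}(\alpha',\beta')$, and replace $\alpha$ by $\alpha''$.

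A recursive machine that depends only on $M$ implements this on $\ell=O(n)$ cells. Its call configurations have two successors. The ordinary one continues the loop. The entry one copies the arguments $(\alpha',\beta')$ into the place of $(\alpha,\beta)$ and starts the loop afresh.

An entry configuration with arguments $(\alpha,\beta)$ is $j$-accepting exactly when $\alpha$ can reach $\beta$, starting and ending with no blocks and never holding more than $j-1$ of them. This follows by induction on $j$, splitting a computation at its outermost matching pushes and pops.

Let the arguments of $c_{\rm in}$ be the initial and accepting surfaces, and put $k=Cn+1$. By Lemma 4.4, $M$ accepts if and only if $Q_1\not\subseteq Q_2$. Both expressions have length $O(n)$ and can be written in logarithmic space.

**Two labels.** Replace the letters of $\Lambda$ by distinct binary words of one fixed length. Subdividing the edges of a counterexample gives a counterexample for the coded expressions, since they use no inverses. In the other direction, define an $a$-edge wherever a path spells the code of $a$. □

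**Corollary 4.5.** *For every rational $c\ge1$, NREContainment is in $\mathrm{NSPACE}(n^c)$ if and only if $\mathrm{AuxPDA}(n,n^2)\subseteq\mathrm{NSPACE}(n^c)$. This holds for $c=2$. If it holds for some $c<2$, then every unary language in logspace-uniform $\mathrm{AC}^1$ is in $\mathrm{NSPACE}(\log^c n)$.*

*Proof.* The class $\mathrm{NSPACE}(n^c)$ is closed under linear reductions and under complement [9]. This gives the first two assertions.

For the last, write the length of a unary input in binary, using $b$ bits. The corresponding circuit has depth $O(b)$ and gate names of $O(b)$ bits. Depth-first evaluation uses work space $O(b)$ and pushdown height $O(b^2)$. By hypothesis, nondeterministic space $O(b^c)$ then suffices. □

We are not aware of such a simulation of $\mathrm{AC}^1$ for any $c<2$.

### 4.2 Size and width of counterexamples

A graph can be much smaller than a call tree, because many calls can share one run. We show that extensive sharing forces a dense minor.

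**Theorem 4.6.** *There is a fixed alphabet over which, for all $k\ge1$ and $m\ge2k$, there are inverse-free NREs $Q_1$ and $Q_2$ with the following properties.*

1. *$Q_1$ has size $O(k)$ and nesting depth $k$, $Q_2$ has size $O(m)$ and nesting depth 2, and $Q_1\not\subseteq Q_2$.*
2. *For $1\le d\le2^{m-1}$, every $d$-sparse counterexample has at least $2^m(2^m/d-1)^{k-1}$ nodes.*
3. *Every counterexample has pathwidth at least $k$.*

*In particular, for $m=2k$, every counterexample of treewidth at most $2^{k-1}$ has at least $2^{k^2}$ nodes.*

So the number $k$ of branching levels in Proposition 4.2 is exactly optimal, and the bound $2^{O(kn)}$ is optimal up to the constant in the exponent.

*Proof.* We apply the construction of Section 4.1 to one fixed machine.

**The machine.** Its tape has length $O(m)$ and holds two registers, each containing a pair of $m$-bit numbers. The state designates one register as active. The value $(j,x)$ of the active register is the *name* of the configuration, and $j$ is its *level*. The name of $c_{\rm in}$ is $(k,0)$.

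From an entry configuration with name $(j,x)$, the machine writes $(j-1,y)$ into the other register, for $y=0,\dots,2^m-1$ in turn, and then accepts. It never changes the value of the active register. If $j>1$, then after writing each value it moves to the first cell and enters a call state.

A call configuration has exactly two successors, both with the same tape and head position. One is ordinary and continues the loop. The other is an entry configuration in which the other register is active. All remaining steps are deterministic and avoid entry states.

The configurations reachable from $c_{\rm in}$ have the following properties.

- **(a)** For given $k$ and $m$, computations have bounded length.
- **(b)** Along a computation, the name changes only on reaching an entry configuration, and the level then drops by one. In particular, each run has a single name.
- **(c)** Every run has more than $2^m$ configurations. A run of level $j>1$ makes calls with all $2^m$ names $(j-1,y)$.
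- **(d)** The two successors of a call configuration differ in their first letter.

The configuration $c_{\rm in}$ is $k$-accepting, so Lemma 4.4 gives (1).

Now let $(G,s,t)$ be any counterexample. Take a call tree $T$ and a homomorphism $h:T\to G$ from Lemma 4.4. Let $w_u$ be the label of the path from the root of $T$ to a node $u$.

The *core* of a run $c_0,\dots,c_r$ of $T$ is the part of its path from the node after the first letter of $c_0$ to the node just before $c_r$. By (c), it has at least $2^m$ nodes. The first edge of a called run joins the core of the caller to the core of the called run.

**Claim 1.** *The map $h$ is injective on each core.*

Otherwise $h(u)=h(v)$ for nodes $u,v$ joined by a nonempty directed path, with label $z$. Every word $w_uz^i$ then labels a path from $s$ in $G$, and so is error-free. By (∗), there are arbitrarily long computations from $c_{\rm in}$, contrary to (a).

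**Claim 2.** *If the images of the cores of runs $\rho$ and $\rho'$ meet, then $\rho$ and $\rho'$ have the same name.*

Let $u$ and $u'$ lie in the respective cores, with $h(u)=h(u')$. Let $z'$ label the path from $u'$ to the end of $\rho'$. Then $w_uz'$ labels a path from $s$ in $G$ and ends in $\#$. By (∗), it spells a computation from $c_{\rm in}$.

This computation ends in the accepting configuration of $\rho'$, because $z'$ contains that whole configuration. It also contains the entry configuration of $\rho$. This is immediate if $\rho$ is the top run. Otherwise, $w_u$ contains the configuration that calls $\rho$ and the first letter of the entry configuration, and (d) determines the rest.

By (b), either $\rho'$ has the same name as $\rho$, or its level is smaller. The same holds with the two runs exchanged, so their names are equal.

**A layered minor.** By Claim 2, we can give each node in the image of a core the name of the corresponding run. A *cluster* is a connected component of the undirected subgraph of $G$ induced by the nodes of one name.

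The image of a core is connected, so every cluster contains the whole image of some core. By Claim 1, every cluster has at least $2^m$ nodes.

Delete the unnamed nodes and contract each cluster. This gives a minor $H$ of $G$. Let $V_j$ be the set of clusters of level $j$. Then $V_k$ is nonempty. By (c), for $j>1$, each member of $V_j$ has neighbours in $V_{j-1}$ with $2^m$ different names, and these neighbours are distinct.

**Size.** If $G$ is $d$-sparse, counting the edges of $H$ between $V_j$ and $V_{j-1}$ gives
$$2^m|V_j|\le d\,\bigl(|V_j|+|V_{j-1}|\bigr).$$
Hence $|V_{j-1}|\ge(2^m/d-1)|V_j|$, and so $|V_1|\ge(2^m/d-1)^{k-1}$. The clusters in $V_1$ are disjoint and have at least $2^m$ nodes each, which proves (2).

For $m=2k$ and $d=2^{k-1}$, the bound is $2^{2k}(2^{k+1}-1)^{k-1}\ge2^{k^2}$.

**Pathwidth.** Let $S_1$ be a single edge, rooted at one end. Let $S_{j+1}$ consist of a new root joined to the roots of three copies of $S_j$. If deleting a node of a tree leaves three components of pathwidth at least $j\ge1$, then the tree has pathwidth at least $j+1$ [6]. Therefore $S_k$ has pathwidth at least $k$.

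Starting from a member of $V_k$, greedily choose three previously unused neighbours in $V_{j-1}$ for each chosen member of $V_j$. This is possible because at most $3^{k-1}\le2^m$ clusters are needed on any level. We obtain a complete ternary tree in $H$ with leaves in $V_1$.

Each leaf cluster is connected and has at least two nodes. Instead of contracting it, keep one of its edges, incident with the node at which it is attached to its parent (any edge, if $k=1$). This exhibits $S_k$ as a minor of $G$. Taking minors does not increase pathwidth, which proves (3). □

We finish with the consequence for reductions to string automata.

**Corollary 4.7.** *Take $Q_1,Q_2$ from Theorem 4.6 with $m=2k$, so that $n=\Theta(k)$. Let $A$ be an A2FA with a nonempty language. Suppose that every word $w$ accepted by $A$ encodes a counterexample with treewidth at most $2^{k-1}$ and at most $2^k(|w|+1)$ nodes. Then $A$ has $\Omega(n^2/\log n)$ states.*

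*Proof.* By Theorem 4.6, every accepted word satisfies $|w|+1\ge2^{k^2-k}$. If $A$ has $N$ states, Proposition 3.2 gives $N\log N=\Omega(k^2)$. □

For large $k$, the hypothesis covers encodings that list the edges of a tree, as in [14], and encodings that list the bags of a path decomposition of linear width, as in [12].
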